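# Characterizing the risk of $L_2$Boosting for high-dimensional Gaussian designs with independent groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting prediction error of $L_2$Boosting along its entire solution path, from the first step to interpolation, for every fixed learning parameter $0<\nu\le1$. The model is a Gaussian linear model whose predictors form independent groups of bounded size, with $p\ge n^{1+c}$ and $\log p=o(n)$. The signal must satisfy two nondegeneracy conditions but need not be sparse. Test error equals training error until both reach an explicit value $R_*$. Noise variables then take over and the informative coefficients stop moving. Each further unit of training error removed adds $\nu/(2-\nu)$ units of test error, so never stopping costs exactly a factor $2/(2-\nu)$. A threshold on the standardized gradient-correlation locates the best stopping point. For independent predictors and nonvanishing noise, optimally stopped $L_2$Boosting is at least as good as the optimally tuned lasso at every $\nu$, and $\nu=1$ is best. Its advantage can be an arbitrarily large factor, even without early stopping.

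## 1. Introduction

Let $\{y_i,\mathbf x_i\}_1^n$ be independent copies of a pair $(y,\mathbf x)$, where $\mathbf x=(x_1,\ldots,x_p)$ is a centered Gaussian vector and

$$y=\sum_{j=1}^p\beta_jx_j+\sigma x_0 .$$

Here $x_0$ is an independent standard normal variable. All parameters may depend on $n$. We choose units so that $y$ and each $x_j$ have variance one, and we fit no intercept. Write $\mathbf y=n^{-1/2}(y_1,\ldots,y_n)^T$, and let $\mathbf X_j$ be the $j$th column of the design scaled to unit length. Friedman's (2001) gradient boosting, with squared error loss and single variables as base learners, takes the following form. The case $\nu=1$ is matching pursuit [Mallat and Zhang (1993)].

> **Algorithm 1** ($L_2$Boosting)
>
> 1. Set $\mathbf r_0=\mathbf y$.
> 2. For $m=0,1,\ldots$, choose $k_m\in\arg\max_k|\mathbf X_k^T\mathbf r_m|$ and put $\rho_m=\mathbf X_{k_m}^T\mathbf r_m$.
> 3. Update $\mathbf r_{m+1}=\mathbf r_m-\nu\rho_m\mathbf X_{k_m}$.

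Let $\mathbf b_m$ be the coefficient vector after $m$ steps, on the original scale. Its training error and test error are

$$Q_m=\|\mathbf r_m\|^2,\qquad R_m=R(\mathbf b_m),\qquad\text{where }R(\mathbf b)=\mathbb E(y-\mathbf x^T\mathbf b)^2 .$$

Ehrlinger and Ishwaran (2012) argued that the algorithm should be understood at the value of $\nu$ actually used. They found a closed form for a descent along one coordinate, and showed that an informative variable can be *repressed*, that is, kept out of the path, by the variables being selected. Their analysis describes the path for a given data set. It leaves open what $\nu$ and repression do to the risk.

Most of what is known about the risk consists of bounds. Bühlmann (2006) proved consistency under $\ell_1$-sparsity, and Luo, Spindler and Kueck (2016) obtained rates that are in general slower than those of the lasso. The limit $\nu\to0$ is related to the lasso [Efron et al. (2004), Hastie et al. (2007)] and coincides with it for orthonormal designs [Bühlmann and Yu (2006)], although the two methods differ in general [Vogt (2018)].

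Exact risks are available for convex estimators, such as the lasso [Bayati and Montanari (2012)] and the minimum $\ell_1$-norm interpolant [Wang, Donhauser and Yang (2022)]. Su, Li and Liu (2026) use the latter as a model for infinitesimal boosting. The preprint *Small steps or many trees?* (2026) describes a noise threshold for greedy selection in a different sparse model, where small steps help the signal variables to enter before the threshold is reached. We know of no exact formula for the whole risk path of Algorithm 1 at fixed $\nu$ when $p\gg n$. The difficulty is that the path is a discontinuous function of the data, and the same columns are searched again at each of roughly $n/\log p$ steps.

### 1.1. Outline and contributions

We derive such a formula for Gaussian predictors in independent groups of bounded size, when $p\ge n^{1+c}$ and $\log p=o(n)$. Section 2 states these conditions and two nondegeneracy conditions on the signal, and defines $R_*$. Section 3 gives the risk path (Theorem 1) and a stopping rule (Theorem 2). Section 4 compares $L_2$Boosting with the lasso for independent predictors (Theorem 3).

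The main tool is a counting argument. The freedom to choose $f$ columns out of $p$ permits only a limited distortion of their Gram matrix. We show that the correlations attained by greedy selection use up all of this distortion. The Gram matrix of the selected columns is therefore determined up to a vanishing error, however irregular the order of selection. Proofs are collected in the Supplement.

## 2. Population descent analysis

We make the following assumptions on the design.

**(C1)** The predictors are partitioned into independent groups $G$ of size at most $q$. The covariance matrix of each group has eigenvalues at least $\gamma>0$. The constants $q$ and $\gamma$ are fixed.

**(C2)** $p\ge n^{1+c}$ for a fixed $c>0$, and $\log p=o(n)$.

Condition (C1) allows high correlation within groups, as in the grouped example of Zou and Hastie (2005) studied by Ehrlinger and Ishwaran. The natural unit for gradient-correlations is

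$$\kappa=\sqrt{2\log(p/n)/n}.$$

Let $H$ be the span of $x_0,\ldots,x_p$, with covariance as inner product. Let $H_G$ be the span of the variables in $G$, and $P_G$ the projection onto it.

**Definition 1.** The *level* of $\xi\in H_G$ is $\max_{k\in G}|\langle x_k,\xi\rangle|$. The *population descent* from $\xi^{(0)}=\xi$ is

$$\xi^{(j+1)}=\xi^{(j)}-\nu\langle x_k,\xi^{(j)}\rangle x_k,$$

where $k$ is the first index in $G$ attaining the level of $\xi^{(j)}$. For $\lambda>0$, let $J_\lambda(\xi)$ be the first $j$ at which the level is at most $\lambda$, and put $e_\lambda(\xi)=\|\xi^{(J_\lambda(\xi))}\|^2$. With $\xi_G=P_Gy/\kappa$, the *error profile* is

$$E_n(\lambda)=\sigma^2+\kappa^2\sum_Ge_\lambda(\xi_G).$$

Thus $E_n(\lambda)$ is the error left when boosting is run on the population until no gradient-correlation exceeds $\kappa\lambda$. It is nondecreasing and at most one. Also $e_\lambda\le q\lambda^2/\gamma$ by (C1).

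For independent predictors, the fixed descent formula of Ehrlinger and Ishwaran (2012, Theorem 1) gives

$$E_n(\lambda)=\sigma^2+\sum_j\beta_j^2(1-\nu)^{2J_j},\qquad J_j=\min\{J\ge0:(1-\nu)^J|\beta_j|\le\kappa\lambda\},\tag{2.1}$$

with the convention $0^0=1$.

Our conditions on the signal are as follows.

**(C3)** $E_n$ converges to a right-continuous function $E$ at its continuity points. With $\lambda_*=\sup\{\lambda>0:E(\lambda)>\lambda^2\}$, where $\sup\emptyset=0$, we have $E(\lambda)<\lambda^2$ for all $\lambda>\lambda_*$.

**(C4)** Let $N_n(\lambda,\eta)$ count the groups for which, at some $j<J_\lambda(\xi_G)$, the two largest values of $|\langle x_k,\xi_G^{(j)}\rangle|$, $k\in G$, differ by less than $\eta$. For every $\lambda>0$,
$$\lim_{\eta\to0}\limsup_n\kappa^2N_n(\lambda,\eta)=0 .$$

**Definition 2.** The *critical error* is $R_*=R_*(\nu)=\lambda_*^2$.

If $\lambda_*>0$, monotonicity gives $E(\lambda_*)=\lambda_*^2$. Hence $R_*$ is the largest solution of $R=E(\sqrt R)$.

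**Remark 1.** The convergence in (C3) always holds along a subsequence. The rest of (C3) can fail only if $\lambda^2-E(\lambda)$ has a local minimum with value exactly zero. Condition (C4) excludes near ties in a large number of groups, and it is vacuous for independent predictors.

**Remark 2.** Suppose that $\kappa\|\boldsymbol\beta\|_1\to0$ and $\sigma$ is fixed. Only $o(\kappa^{-2})$ groups take any step above a fixed level, and $e_\lambda(\xi)\le\sqrt{q/\gamma}\,\lambda\|\xi\|$. So (C3) and (C4) hold, with $E\equiv\sigma^2$ and $R_*=\sigma^2$. The general conditions also cover signals that boosting fails to estimate consistently.

## 3. The risk path

Call a group *informative* if $\|P_Gy\|^2\ge\kappa^2/\sqrt{\log n}$, and let $S$ be the set of informative groups. With probability tending to one, $\mathbf b_m$ converges to an interpolant. We denote its errors by $Q_\infty=0$ and $R_\infty$.

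**Theorem 1.** *Fix $0<\nu\le1$ and assume (C1)–(C4). Define*

$$\Phi(Q)=\begin{cases}Q,&Q\ge R_*,\\[2pt] R_*+\dfrac{\nu}{2-\nu}(R_*-Q),&Q<R_*.\end{cases}$$

*(i) We have $\sup_{0\le m\le\infty}|R_m-\Phi(Q_m)|\to0$ in probability.*

*(ii) If $R_*>0$, there is a random step $m_*$ such that, uniformly in $m\ge m_*$,*

$$Q_m=R_*\exp\{-\nu(2-\nu)\kappa^2(m-m_*)\}+o_P(1),$$

*and the restriction of $\mathbf b_m-\mathbf b_{m_*}$ to the informative groups has Euclidean norm $o_P(1)$.*

*(iii) In probability,*

$$\inf_mR_m\to R_*,\qquad R_\infty\to\frac{2}{2-\nu}\,R_* .$$

The signal, the noise level and the correlations enter only through $R_*$. The factor lost by never stopping depends on $\nu$ alone. It is $2$ for matching pursuit and $20/19$ for $\nu=0.1$. In the setting of Remark 2, the interpolant has limiting excess risk $\nu\sigma^2/(2-\nu)$.

### 3.1. Noise variables repress the signal

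The following informal calculation explains part (ii). The best noise column has sample correlation about $\kappa$ with the residual, and the rest of that column is nearly orthogonal to everything used so far. A step along it multiplies the gradient-correlation of a typical informative variable by about $1-\nu\kappa^2$. It multiplies $\|\mathbf r_m\|$, and hence the gradient-correlation of the next noise column, by about

$$1-\nu\kappa^2+\tfrac12\nu^2\kappa^2 .$$

Each noise step therefore leaves the informative variables further behind. Once such steps begin in earnest, they account for almost all of the remaining fit. This form of repression requires no population correlation between the repressing and the repressed variables.

Each noise step removes $\nu(2-\nu)\rho_m^2$ from the training error and adds about $\nu^2\rho_m^2$ to the test error. The ratio of these amounts is the slope in $\Phi$.

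### 3.2. When to stop

Ehrlinger and Ishwaran plot the standardized gradient-correlation $\rho_m^*=\rho_m/\|\mathbf r_m\|$ to display the path. The same quantity locates the corner of $\Phi$. For $\eta>0$ define

$$\hat m=\inf\{m:|\rho_m^*|\le(1+\eta)\kappa\},\qquad\lambda_\eta=\sup\{\lambda>0:\lambda^2\le(1+\eta)^2E(\lambda)\}.$$

**Theorem 2.** *Under the conditions of Theorem 1, for each fixed $\eta>0$,*

$$R_{\hat m}=Q_{\hat m}+o_P(1)\le\lambda_\eta^2+o_P(1).$$

*Moreover, $\lambda_\eta^2\to R_*$ as $\eta\to0$.*

The rule needs no estimate of $\sigma$ and no validation sample. The training error at the stopping point estimates the test error.

## 4. Comparison with the lasso

In this section the predictors are independent. Let $\hat{\mathbf b}_\mu$ be the lasso [Tibshirani (1996)] with penalty $\mu$, computed from the standardized columns. Let $R_n^L$ be the unique positive solution of

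$$R=\sigma^2+\sum_j\min(\beta_j^2,\kappa^2R).\tag{4.1}$$

**Theorem 3.** *Suppose that $q=1$, that (C2) holds, and that $\sigma$ is bounded away from zero. Then*

$$\inf_{\mu>0}R(\hat{\mathbf b}_\mu)\ge R_n^L-o_P(1).$$

*If (C3) holds for the learning parameters $\nu$ and $1$, then*

$$R_*(1)\le R_*(\nu)\le\liminf_nR_n^L .$$

*The last inequality is strict if $R_n^L\to R^L$ and the profile for $\nu$ satisfies $E(\sqrt{R^L})<R^L$.*

The reason is visible in (2.1) and (4.1). The lasso leaves every large coefficient with an error equal to the threshold. A finite boosting step carries the error below the threshold. This reduces the residual, which in turn lowers the threshold.

### 4.1. An illustrative example

Fix $0<\sigma<1$. Let $\boldsymbol\beta$ have $s$ nonzero entries of equal magnitude, with $2s\log(p/n)/n\to\phi>0$. Their limiting size in units of $\kappa$ is $b=\sqrt{(1-\sigma^2)/\phi}$.

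If $\phi>1-\sigma^2$, then $b<1$ and $E(\lambda)=1$ for $\lambda\ge b$. Thus $R_*=1$ for every $\nu$, and boosting learns nothing.

If $\phi<1-\sigma^2$ and $\nu=1$, then $b>1$ and $E(\lambda)=\sigma^2$ for $\lambda<b$. Theorems 1 and 3 give the following limiting test errors.

| Method | Test error |
|---|---|
| $L_2$Boosting, $\nu=1$, best stopping point | $\sigma^2$ |
| $L_2$Boosting, $\nu=1$, run to interpolation | $2\sigma^2$ |
| Lasso, best penalty | at least $\sigma^2/(1-\phi)$ |

For $1/2<\phi<1-\sigma^2$, boosting with no shrinkage and no stopping beats every point of the lasso path. The ratio becomes arbitrarily large as $\sigma\to0$ and $\phi\to1$.

## 5. Discussion

Under (C1)–(C4), the learning parameter acts on the risk in two ways. It determines $R_*$ through the population descents, and it sets the cost $2/(2-\nu)$ of running past the best stopping point. For independent predictors these effects are opposed. Full steps give the best attainable error, while small steps protect against late stopping. We do not claim that full steps are best for correlated groups.

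The results are limits without rates, and convergence may be slow because the proof uses $\log(p/n)\to\infty$. They do not cover $p\asymp n$, general covariance matrices, or the elasticBoost procedure of Ehrlinger and Ishwaran. For general covariances, a few exceptional selections might set off a long chain of further ones. Condition (C1) confines such a chain to one group.

## Supplement: Proofs

Write "w.h.p." for "with probability tending to one." On the events constructed below, each $o(1)$ is uniform over the vectors, steps and groups concerned. Constants $C$ may depend on $q,\gamma,c$ and $\nu$.

Let $Z:H\to\mathbb R^n$ send a random variable to its vector of sample values divided by $\sqrt n$. In an orthonormal basis, $Z$ has independent $N(0,1/n)$ entries. Put $d_j=\|Zx_j\|$ and $u_m=y-\mathbf x^T\mathbf b_m$. Then $\mathbf r_m=Zu_m$, $R_m=\|u_m\|^2$, and

$$u_{m+1}=u_m-a_mx_{k_m},\qquad a_m=\nu\rho_m/d_{k_m},\qquad Q_m-Q_{m+1}=\nu(2-\nu)\rho_m^2.\tag{S.1}$$

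With $L=\log(p/n)$, condition (C2) gives $\log p\le CL$, $\kappa\to0$ and $\kappa^{-2}=O(n/\log n)$. In particular, $|S|\le\kappa^{-2}\sqrt{\log n}=o(n)$. For a family $F$ of groups, $H_F$ and $P_F$ denote its span and the projection onto it.

### S.1. Three uniform estimates

Part (b) of the first lemma is a form of Gluskin's (1989) bound for Gaussian polytopes. Part (c) is a standard application of Gordon's (1988) inequality. We include proofs because the constants matter.

**Lemma 1.** *Let $H_0\subset H$ be a deterministic subspace of dimension $o(n)$. W.h.p.:*

*(a) $d_j=1+o(1)$ for all $j$, and $\|Zv\|=(1+o(1))\|v\|$ on $H_0$.*

*(b) $\max_j|\mathbf X_j^T\mathbf r|\ge(1-o(1))\kappa\|\mathbf r\|$ for all $\mathbf r\in\mathbb R^n$.*

*(c) For all $v=v_0+\sum_jb_jx_j$ with $v_0\in H_0$,*
$$\|Zv\|\ge\|v\|-\kappa\|\mathbf b\|_1-o(1)\big(\|v\|+\|v_0\|+\kappa\|\mathbf b\|_1\big).$$

*Proof.* Part (a) follows from the usual tail bounds for Gaussian norms and singular values.

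For (b), fix $0<\eta<1$ and take one variable from each group. These give at least $p/q$ independent columns. For a fixed unit vector $\mathbf r$, the probability that all of them satisfy $|\langle Zx_j,\mathbf r\rangle|\le(1-\eta)\kappa$ is at most $\exp\{-n(p/n)^\eta\}$ for large $n$. Take a union bound over a $1/n$-net of the sphere of size at most $(3n)^n$, and use (a).

For (c), let $\zeta\in H$ and $\zeta'\in\mathbb R^n$ be independent standard Gaussian vectors. Gordon's inequality states that, for minima over a compact parameter set on which $v$ and $\psi$ are continuous,

$$\mathbb P\{\min(\|Zv\|+\psi)<t\}\le2\,\mathbb P\big\{\min\big(n^{-1/2}[\|\zeta'\|\|v\|-\langle\zeta,v\rangle]+\psi\big)\le t\big\}.$$

Let $\zeta_1$ be the part of $\zeta$ in the groups with $\|P_G\zeta\|>(1+\eta)\sqrt{2L}$. Then $\mathbb E\|\zeta_1\|^2\le CpL^{q/2}e^{-(1+\eta)^2L}=o(n)$, and

$$\langle\zeta,v\rangle\le\|P_{H_0}\zeta\|\|v_0\|+\|\zeta_1\|\|v-v_0\|+(1+\eta)\sqrt n\,\kappa\|\mathbf b\|_1 .$$

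Apply the inequality with $\psi=\kappa\|\mathbf b\|_1-\|v\|$ on the set where $\|v\|+\|v_0\|+\kappa\|\mathbf b\|_1\le1$. Then let $\eta\to0$ and use homogeneity. $\square$

By (S.1) and (b), $Q_m\to0$ geometrically and $\sqrt{Q_m}-\sqrt{Q_{m+1}}\ge\nu\kappa|\rho_m|/4$. Together with (c), this gives

$$\kappa\sum_{i\ge m}|\rho_i|\le C\sqrt{Q_m},\qquad\sup_{i\ge m}\|u_i-u_m\|\le C\sqrt{Q_m}.\tag{S.2}$$

In particular, $\mathbf b_m$ converges and $\|u_m\|\le C$.

The next lemma shows that sampling errors change little over a short run of steps.

**Lemma 2.** *Fix $0<\varepsilon<1$ and put $\ell=\lceil\varepsilon\kappa^{-2}\rceil$. W.h.p. the following holds, with $C$ independent of $\varepsilon$. Take any sum of at most $\ell$ terms $a\,x_k$ with $|a|\le2$, and any family $F$ of at most $\ell$ groups. For each $G\in F$, let $v_G$ be one of the partial sums. Then*

$$\sum_{G\in F}\|P_G(Z^TZ-I)v_G\|^2\le C\varepsilon\max_G\|v_G\|^2+o(1).$$

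*Proof.* Since $\|Z^TZ\|\le p$ w.h.p., rounding the coefficients to multiples of $p^{-3}$ costs only $o(1)$. The square root of the left side is at most twice the maximum of

$$\sum_G\langle P_G\alpha,(Z^TZ-I)v_G\rangle$$

over a $1/2$-net of unit vectors $\alpha\in H_F$. The total number of choices of terms, groups, partial sums and $\alpha$ is at most $p^{C\ell}\le e^{C\varepsilon n}$.

For a fixed choice, the last display equals $\operatorname{tr}[(Z^TZ-I)B]$ with $B=\sum_Gv_G(P_G\alpha)^T$. Orthogonality of the groups gives $\|B\|_F\le\max_G\|v_G\|$. By Bernstein's inequality for Gaussian quadratic forms, the trace exceeds $t\|B\|_F$ with probability at most $2\exp\{-n\min(t^2,t)/C\}$. Take $t$ to be a large multiple of $\sqrt\varepsilon$. $\square$

Now let $F_0,\ldots,F_K$ be disjoint families of groups outside $S$, of total size $O(\kappa^{-2})$. Let $y^\circ$ be the component of $y$ orthogonal to $H_S$ and all the $H_{F_l}$. Put

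$$V_0=\mathbb Ry^\circ\oplus H_S\oplus H_{F_0},\qquad V_l=V_{l-1}\oplus H_{F_l},\qquad V=V_K.$$

Block Gram–Schmidt orthogonalization gives $Z|_V=UT$, where $U$ is an isometry and $T:V\to V$ is block upper triangular. We take the diagonal blocks $T_0,\ldots,T_K$ to be symmetric positive definite. Let $A_l:H_{F_l}\to V_{l-1}$ be the part of $T$ above $T_l$. Write $\|A\|_{(2)}^2$ for the sum of the two largest squared singular values of $A$.

**Lemma 3.** *Fix $K$ and $C_0$. W.h.p., simultaneously for all such families with $\sum_l|F_l|\le C_0\kappa^{-2}$,*

$$\sum_{l=0}^K\|T_l-I\|^2+\sum_{l=1}^K\|A_l\|_{(2)}^2\le\kappa^2\sum_{l=0}^K|F_l|+o(1).$$

*Proof.* Fix the families, and note that $\dim V=o(n)$. By rotation invariance, as in Bartlett's decomposition, the $2K+1$ matrices are independent. Each $A_l$ has independent $N(0,1/n)$ entries. The singular values of $T_l$ are those of a matrix of such entries with $n-o(n)$ rows and $o(n)$ columns.

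By Gaussian concentration, each of the $2K+1$ norms exceeds $o(1)+t$ with probability at most $2e^{-nt^2/2}$. By independence, the sum of their squares exceeds $t$ with probability at most $e^{-nt/2+o(n)}$, uniformly for bounded $t$.

The number of choices of families with total size $f=o(n)$ is at most

$$\binom pf(K+1)^f\le\exp\{fL+f\log(en/f)+o(n)\}=\exp\{n\kappa^2f/2+o(n)\}.$$

Take $t=\kappa^2f+\eta$, sum over $f$, and let $\eta\to0$. $\square$

### S.2. The Gram matrix of the selected columns

Fix $0<\delta<1/2$, with $\delta<R_*$ if $R_*>0$, and let $M=\min\{m:Q_m<\delta\}$. Constants may now depend on $\delta$, except those in (S.2). By (S.1) and Lemma 1(b), $M\le C\kappa^{-2}$.

Let $\Lambda\ge2$ and $\varepsilon=\Lambda^{-5}$. Call a step $m<M$ *regular* if $|\rho_m|\le\Lambda\kappa$. Since $\sum\rho_m^2\le C$, at most $C\Lambda^{-2}\kappa^{-2}$ steps are irregular. Cut the steps $m<M$ into $K\le C/\varepsilon$ consecutive *stages* of length $\lceil\varepsilon\kappa^{-2}\rceil$, the last possibly shorter. Let $m_l$ be the first regular step of stage $l$.

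Let $F_0$ consist of the groups outside $S$ that are selected at some irregular step. For $l\ge1$, let $F_l$ consist of the other groups outside $S$ that are first selected in stage $l$. Call these latter groups *fresh*, and let $F$ be the family of all of them. A stage with no regular step has $F_l=\emptyset$ and is omitted from the sums below.

If a fresh group $G$ is first selected at step $m$, put $x_G=\operatorname{sgn}(\rho_m)x_{k_m}$. Define

$$g_l=\kappa\sum_{G\in F_l}x_G,\qquad f_l=\|g_l\|^2=\kappa^2|F_l| .$$

The $g_l$ are orthogonal, $f_l\le2\varepsilon$, and $\sum f_l\le C$. Put $\tilde u_m=u_m-P_Fy$. By the definition of $S$, we have $\|P_Fy\|=o(1)$. Also $\tilde u_{m_l}\in V_{l-1}$.

Define $z_l\in V_{l-1}$ recursively, and then $N$ and $w_m$, by

$$z_l=Q_{m_l}^{-1/2}\Big(\tilde u_{m_l}+\sum_{i<l}\langle g_i,\tilde u_{m_l}\rangle z_i\Big),\qquad N=\sum_lz_lg_l^T,\qquad w_m=(I+N)\tilde u_m .$$

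Thus $w_{m_l}=\sqrt{Q_{m_l}}\,z_l$. Finally, set

$$h_m=P_VZ^T\mathbf r_m,\qquad\tilde h_m=(I+N)^Tw_m=w_m+\sum_l\langle z_l,w_m\rangle g_l.\tag{S.3}$$

For $x_k\in V$, we have $\langle x_k,h_m\rangle=d_k\mathbf X_k^T\mathbf r_m$.

**Lemma 4.** *Let $\Lambda\to\infty$ sufficiently slowly with $n$. W.h.p., for all $l$ and all $m\le M$,*

$$\|z_l\|=1+o(1),\qquad\|w_m\|^2=Q_m+o(1),\qquad\|h_m-\tilde h_m\|=o(1).$$

*Moreover, there is a family $\mathcal E\supset F_0$ of $o(\kappa^{-2})$ groups such that $\|P_G(h_m-\tilde h_m)\|=o(\kappa)$ whenever a step $m<M$ selects a group $G\notin\mathcal E$.*

*Proof.* We first keep $\Lambda$ fixed and take $n$ large. The constants do not depend on $\Lambda$.

*Movement of the path.* Put $\tau(m,m')=\kappa\sum_{m\le i<m'}|\rho_i|$. This is additive, and its total is at most $C$ by (S.2). By Cauchy–Schwarz it is at most $C\sqrt\varepsilon$ within one stage. For regular $m<m'$,

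$$\|\mathbf r_m-\mathbf r_{m'}\|^2=\sum_{m\le i<m'}\nu\rho_i\mathbf X_{k_i}^T(\mathbf r_m-\mathbf r_{m'})\le2\Lambda\tau(m,m').$$

Lemma 1(c) therefore gives

$$\|u_m-u_{m'}\|^2\le C\Lambda\tau(m,m').\tag{S.4}$$

Define

$$W_l^2=\sum_G\max_m\|P_G(Z^TZ-I)(u_m-u_{m_l})\|^2,$$

where $G$ ranges over the groups selected in stage $l$ and $m$ over the regular steps of that stage. Lemma 2 and (S.4) give

$$\sum_lW_l^2\le C\varepsilon\Lambda=C\Lambda^{-4}.\tag{S.5}$$

*Near equality in Lemma 3.* Suppose $G\in F_l$ is first selected at step $m$. Then $\langle Zx_G,\mathbf r_m\rangle\ge(1-o(1))\kappa\sqrt{Q_m}$ by Lemma 1(b). Since $\langle x_G,u_m-u_{m_l}\rangle=0$, we also have

$$\langle Zx_G,\mathbf r_m-\mathbf r_{m_l}\rangle=\langle x_G,(Z^TZ-I)(u_m-u_{m_l})\rangle .$$

Multiply by $\kappa$, sum over $G\in F_l$, and divide by $\sqrt{Q_{m_l}}\ge\sqrt\delta$. Let $z_l'\in V_{l-1}$ be the unit vector along $T\tilde u_{m_l}$, and let $\Delta_l$ be the decrease of $Q$ over stage $l$. We obtain

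$$\langle A_lg_l,z_l'\rangle\ge f_l-Cf_l\Delta_l-C\sqrt{f_l}\,W_l-o(1).$$

Consequently, by (S.5),

$$\sum_l\big(f_l-\langle A_lg_l,z_l'\rangle\big)\le C\Lambda^{-2}.\tag{S.6}$$

For a unit vector $v\in H_{F_l}$, let $\Pi$ project onto the span of $v$ and $g_l$. Then

$$\|(A_l-z_l'g_l^T)v\|^2\le\|A_l\Pi-z_l'g_l^T\|_F^2\le\|A_l\|_{(2)}^2-2\langle A_lg_l,z_l'\rangle+f_l .$$

Maximize over $v$ and sum over $l$. Lemma 3, (S.6) and $\kappa^2|F_0|\le C\Lambda^{-2}$ now give

$$\sum_l\|T_l-I\|^2+\sum_l\|A_l-z_l'g_l^T\|^2\le C\Lambda^{-2}.$$

The $A_l$ act on orthogonal subspaces, so $\|T-I-\sum_lz_l'g_l^T\|\le C/\Lambda$. Applying this operator to $\tilde u_{m_l}$ yields

$$\|z_l-z_l'\|^2\le C\Lambda^{-2}+C\sum_{i<l}f_i\|z_i-z_i'\|^2 .$$

The discrete Gronwall inequality gives $\|z_l-z_l'\|\le C/\Lambda$. Therefore

$$\|T-(I+N)\|\le C/\Lambda,\qquad\|N\|_F\le C.\tag{S.7}$$

This proves the first three assertions with errors $C/\Lambda$.

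*Errors in individual groups.* Put $N'=N+N^T+N^TN$ and $\Xi=T^TT-I-N'$. Then $\|\Xi\|\le C/\Lambda$ and $\|N'\|_F\le C$. Up to a vector of norm $o(1)$ that does not depend on $m$, the error at a regular step $m$ of stage $l$ is

$$h_m-\tilde h_m=\Xi\tilde u_{m_l}+(T^TT-I)(u_m-u_{m_l})-N'(u_m-u_{m_l}).$$

For each of the three terms, we maximize the squared norm of its $G$-component over the regular steps selecting $G$, and then sum over $G$.

- For the first term we use the Rademacher–Menshov argument. Each $\tilde u_{m_l}$ is the first such vector plus $O(\log K)$ increments over dyadic intervals of stages. By (S.4), the squared increments at each dyadic scale sum to at most $C\Lambda$. The total is at most $C\|\Xi\|^2\Lambda\log^2K\le C\Lambda^{-1}\log^2\Lambda$.
- For the second term, (S.5) gives $C\Lambda^{-4}$.
- For the third term, (S.4) gives $C\|N'\|_F^2\Lambda\sqrt\varepsilon\le C\Lambda^{-3/2}$.

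Now let $\Lambda\to\infty$ slowly enough that all these bounds still hold w.h.p. Their sum is at most some $\vartheta_n\to0$. Let $\mathcal E$ consist of the groups selected at an irregular step and the groups whose maximal error exceeds $\vartheta_n^{1/4}\kappa$. There are $o(\kappa^{-2})$ of them. $\square$

### S.3. Proof of Theorem 1

We work on the event of Lemma 4, on which $\max_lf_l=o(1)$. Call the groups outside $\mathcal E$ *good*. Let $l(m)$ be the stage of step $m$, with $M$ assigned to the last stage. Put

$$t_m=\sum_{l<l(m)}f_l,\qquad D_m=\prod_{l<l(m)}(1-\nu f_l)=e^{-\nu t_m}+o(1),\qquad\lambda_m=\frac{|\rho_m|}{\kappa D_m}.$$

The $D_m$ are bounded away from zero, and $\lambda_m\ge\sqrt\delta/2$ for $m<M$.

Let $m_*$ be the first step that selects a good fresh group. Let $m^\dagger$ be the first step that selects such a group for the second time. Set either equal to $M$ if no such step occurs before $M$. Steps 1–4 analyze the path up to $m^\dagger$, and Step 5 shows that $m^\dagger=M$.

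**Step 1: The effect of fresh groups.** Suppose that a good group $G\in F_l$ is first selected at step $m$. Then $P_Gw_m=0$, so (S.3) and Lemma 4 give

$$|\rho_m|=\kappa\langle z_l,w_m\rangle+o(\kappa)\le\kappa\sqrt{Q_m}+o(\kappa).$$

Lemma 1(b) forces near equality. Hence

$$|\rho_m|=\kappa\big(\sqrt{Q_m}+o(1)\big),\qquad z_l=w_m/\sqrt{Q_m}+o(1).\tag{S.8}$$

Now let $m\le m^\dagger$ and consider the coefficients $\langle g_l,\tilde u_m\rangle$. A good group selected at step $i<m$ contributes $-\nu\kappa^2(\sqrt{Q_i}+o(1))$ to the coefficient of its stage. Replacing $Q_i$ by $Q_{m_l}$ costs $O(\max_lf_l)$ in total. The groups in $\mathcal E$ contribute at most $\kappa|\mathcal E|^{1/2}\|\tilde u_m\|=o(1)$ in total absolute value. The current stage contributes $o(1)$, and later stages contribute nothing. It follows that

$$w_m=\tilde u_m-\nu\sum_{l<l(m)}f_lw_{m_l}+\sum_{l:\,m_l\le m}c_{l,m}w_{m_l},\qquad\sum_l|c_{l,m}|=o(1).\tag{S.9}$$

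Compare $w_m$ with

$$v_m=D_m\Big(\tilde u_0-\sum_{i<m}a_ix_{k_i}/D_i\Big).$$

Let $B_G(m)=\|P_G\tilde u_0\|+\sum_{i<m,\,k_i\in G}|a_i|$. Telescoping the product $D_m$ shows that $P_Gv_m$ satisfies the projection of (S.9) without its last sum, up to an error of at most $B_G(m)\max_lf_l$. Gronwall's inequality gives first $\max_{i\le m}\|P_Gw_i\|\le CB_G(m)$, and then

$$\|P_G(w_m-v_m)\|=o(1)B_G(m),\qquad m\le m^\dagger.\tag{S.10}$$

The same holds on the line $\mathbb Ry^\circ$, regarded as a group that is never selected.

**Step 2: Informative groups follow their population descents.** For $G\in S$ we have $P_G\tilde h_m=P_Gw_m$. The vector $\xi=P_Gv_m/(\kappa D_m)$ starts at $\xi_G$ and changes only when $G$ is selected. If $G$ is good, then at such a step Lemma 4 and (S.10) give

$$\frac{\mathbf X_k^T\mathbf r_m}{\kappa D_m}=\langle x_k,\xi\rangle+o(1)\big(1+B_G(m)/\kappa\big),\qquad k\in G.$$

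Fix $A$ and $\eta$. Suppose that $\|\xi_G\|\le A$ and that $G$ is not counted by $N_n(\sqrt\delta/4,\eta)$. Its population descent reaches level $\sqrt\delta/4$ in a bounded number of steps, with no near tie on the way. Since $\lambda_m\ge\sqrt\delta/2$, induction shows that the algorithm selects the same variables within $G$ and never goes beyond that point. After $j$ selections, $\xi=\xi_G^{(j)}+o(1)$.

At most $A^{-2}\kappa^{-2}$ groups have $\|\xi_G\|>A$. Let $A\to\infty$ and $\eta\to0$ slowly, and add the informative groups just excluded to $\mathcal E$. By (C4), we still have $|\mathcal E|=o(\kappa^{-2})$.

Let $P_*$ project onto the span of $y^\circ$ and the good informative groups, and put $s_m=P_*w_m/D_m$. Write $j_G(m)$ for the number of selections of $G$ before step $m$. At most $C\kappa^{-2}$ groups are selected, and (S.10) bounds the relative error for the others. Hence, with sums over good informative groups and for fixed $\lambda>0$,

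$$\|s_m\|^2=\|y^\circ\|^2+\kappa^2\sum_G\|\xi_G^{(j_G(m))}\|^2+o(1),$$

$$E_n(\lambda)=\|y^\circ\|^2+\kappa^2\sum_Ge_\lambda(\xi_G)+o(1).$$

The second identity uses $e_\lambda\le C\lambda^2$ on $\mathcal E$, the bound $\|P_Fy\|=o(1)$, and the fact that $J_\lambda(\xi_G)=0$ outside $S$ for large $n$.

When $\lambda_m$ is bounded, $\|P_Gh_m\|\le C\kappa$ for every group. By (S.3) and Lemma 4,

$$\lambda_m=O(1)\quad\Longrightarrow\quad\|P_{\mathcal F}w_m\|=o(1)\ \text{ for any family }\mathcal F\text{ of }o(\kappa^{-2})\text{ groups}.\tag{S.11}$$

For fixed $0<\lambda<\lambda'$ and $m\le m^\dagger$, we claim that

$$\lambda_i\ge\lambda'\text{ for all }i<m\quad\Longrightarrow\quad\|s_m\|^2\ge E_n(\lambda)-o(1),\tag{S.12}$$

$$\lambda_m\le\lambda\quad\Longrightarrow\quad\|s_m\|^2\le E_n(\lambda')+o(1).\tag{S.13}$$

In (S.12), every step taken in a good informative group started from a population level above $\lambda$. Thus $j_G(m)\le J_\lambda(\xi_G)$, and norms decrease along a descent. In (S.13), all but $o(\kappa^{-2})$ groups satisfy $\|P_G(h_m-\tilde h_m)\|=o(\kappa)$. The good informative groups among them have level at most $\lambda'$, so $j_G(m)\ge J_{\lambda'}(\xi_G)$. The remaining groups contribute $o(1)$ by (S.11).

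**Step 3: The critical error.** Suppose $\lambda_*>0$. There are $\lambda<\lambda'$ arbitrarily close to $\lambda_*$ such that $\lambda$ is a continuity point of $E$ and $E(\lambda)>\lambda'^2$. If $\lambda_i\ge\lambda'$ for all $i<m$, then Lemma 1(b) and (S.12) give

$$\lambda_m\ge(1-o(1))\sqrt{Q_m}/D_m\ge\|s_m\|-o(1)\ge\sqrt{E(\lambda)}-o(1)>\lambda'.$$

By induction this holds for all $m\le m^\dagger$. Letting $\lambda'\to\lambda_*$, we obtain

$$\|s_m\|^2\ge R_*-o(1),\qquad m\le m^\dagger.\tag{S.14}$$

This is trivial if $\lambda_*=0$.

For $m\le m_*$, only fresh groups in $\mathcal E$ have been selected, so $t_m=o(1)$. By (S.9), $w_m=u_m+o(1)$. Therefore

$$R_m=Q_m+o(1)\ge R_*-o(1),\qquad m\le m_*.\tag{S.15}$$

If $R_*>0$, this forces $m_*<M$, because $Q_M<\delta<R_*$.

Conversely, suppose $m_*<M$. By (S.8) and (S.11),

$$\lambda_{m_*}^2=Q_{m_*}+o(1)=\|s_{m_*}\|^2+o(1).$$

By (S.13) and right-continuity, each limit point $\lambda$ of $\lambda_{m_*}$ satisfies $\delta\le\lambda^2\le E(\lambda)$. Condition (C3) gives $\lambda\le\lambda_*$. Hence $R_*>0$, and (S.14) yields

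$$\|s_{m_*}\|^2=R_*+o(1).\tag{S.16}$$

When $R_*=0$, it follows that (S.15) covers all $m\le M$. In Steps 4–6 we assume $R_*>0$.

**Step 4: The signal stops moving.** Let $m_*\le m\le m^\dagger$. Each good informative group selected between these steps reduces $\|s\|^2$ by at least $\kappa^2/C$. By (S.14) and (S.16), there are only $o(\kappa^{-2})$ such groups. Their total squared norm is $o(1)$ at step $m_*$ by (S.11), and it is no larger, up to $o(1)$, at step $m$. Thus $s_m=s_{m_*}+o(1)$.

Let $I$ be the set of steps at which good fresh groups are first selected, and put

$$\chi_m=-\sum_{i\in I,\ i<m}a_ix_{k_i}/D_i .$$

Its terms are orthogonal to one another and to $s_{m_*}$. By (S.10), the part of $w_m$ outside $H_{\mathcal E}$ is $D_m(s_{m_*}+\chi_m)+o(1)$.

The part in $H_{\mathcal E}$ is $o(1)$ when $m\in I$, by (S.8) and (S.11). For general $m$, let $i\le m$ be the latest step in $I$. Then $D_m=D_i+o(1)$ and $\chi_m=\chi_i+o(1)$, while $Q_m\le Q_i$. So the part in $H_{\mathcal E}$ is again $o(1)$. We conclude that

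$$w_m=D_m(s_{m_*}+\chi_m)+o(1),\qquad m_*\le m\le m^\dagger.\tag{S.17}$$

**Step 5: Good fresh groups are not selected twice.** Suppose $m=m^\dagger<M$, and let the group $G\in F_l$ selected at step $m$ have been first selected at step $i$. By (S.17),

$$\langle w_i,w_m\rangle=\frac{D_m}{D_i}Q_i+o(1),\qquad\frac{D_m}{D_i}\sqrt{Q_i}\le\sqrt{Q_m}+o(1).$$

Using (S.8) and (S.10) in (S.3), we find

$$P_G\tilde h_m=\kappa\Big(\langle z_l,w_m\rangle-\nu\frac{D_m}{D_i}\sqrt{Q_i}\Big)x_G+o(\kappa)=(1-\nu)\kappa\frac{D_m}{D_i}\sqrt{Q_i}\,x_G+o(\kappa).$$

Hence $|\rho_m|\le(1-\nu)\kappa\sqrt{Q_m}+o(\kappa)$. This contradicts Lemma 1(b), so $m^\dagger=M$.

**Step 6: The two errors.** Let $m_*\le m\le M$. Stages with $m_l<m_*$ have total weight $\sum f_l=o(1)$. Taking squared norms in (S.17) and using (S.8) gives

$$\frac{Q_m}{D_m^2}=R_*+\nu^2\sum_{l<l(m)}f_l\frac{Q_{m_l}}{D_{m_l}^2}+o(1).$$

By Gronwall's inequality, $Q_m/D_m^2=R_*e^{\nu^2t_m}+o(1)$. That is,

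$$Q_m=R_*e^{-\nu(2-\nu)t_m}+o(1).\tag{S.18}$$

Each good fresh group requires a step, so $t_m\le\kappa^2(m-m_*)+o(1)$. By Lemma 1(b), every step multiplies $Q$ by at most $1-(1-o(1))\nu(2-\nu)\kappa^2$. Comparison with (S.18) gives the reverse inequality. Thus $t_m=\kappa^2(m-m_*)+o(1)$.

Next, (S.9) gives $u_m=w_m+\nu\sum_{l<l(m)}f_lw_{m_l}+o(1)$, and telescoping gives $D_m+\nu\sum_{l<l(m)}f_lD_{m_l}=1$. By (S.17),

$$P_*u_m=s_{m_*}+o(1),\qquad P_{\mathcal E}u_m=o(1).\tag{S.19}$$

The rest of $u_m$ lies in the good fresh groups, each selected at most once. Therefore

$$R_m=R_*+\sum_{i\in I,\ i<m}a_i^2+o(1)=R_*+\nu^2\int_0^{t_m}R_*e^{-\nu(2-\nu)t}\,dt+o(1)=\Phi(Q_m)+o(1).$$

**Conclusion.** Together with (S.15), we have proved (i) for $m\le M$. Equations (S.18) and (S.19), with (C1), prove (ii) for $m\le M$. For $m\ge M$ we have $Q_m<\delta$, and (S.2) gives $\|u_m-u_M\|\le C\sqrt\delta$ with $C$ independent of $\delta$. Letting $\delta\to0$ slowly proves (i) and (ii) for all $m$.

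Part (iii) follows because $\Phi\ge R_*$, $\Phi(R_*)=R_*$ and $\Phi(0)=2R_*/(2-\nu)$. The infimum is approached at $m_*$ if $R_*>0$, and at $m=\infty$ if $R_*=0$. $\square$

### S.4. Proof of Theorem 2

Suppose first that $\hat m<M$. By (S.8), $\hat m\le m_*$, so (S.15) gives $R_{\hat m}=Q_{\hat m}+o(1)$. Lemma 1(b) and the stopping rule give

$$Q_{\hat m}-o(1)\le\lambda_{\hat m}^2\le(1+\eta)^2Q_{\hat m}+o(1).$$

By (S.11), $Q_{\hat m}=\|s_{\hat m}\|^2+o(1)$. Hence (S.13) shows that every limit point $\lambda$ of $\lambda_{\hat m}$ satisfies $\lambda^2\le(1+\eta)^2E(\lambda)$. This proves $Q_{\hat m}\le\lambda_\eta^2+o(1)$.

The case $\hat m\ge M$ requires $m_*=M$, and so $R_*=0$. Then $Q_{\hat m}<\delta$, and $R_{\hat m}=Q_{\hat m}+o(1)$ by Theorem 1. Let $\delta\to0$.

Finally, $\lambda_\eta$ decreases to a limit $\lambda\ge\lambda_*$ as $\eta\to0$. If $\lambda>0$, right-continuity gives $\lambda^2\le E(\lambda)$. Thus $\lambda=\lambda_*$ by (C3). $\square$

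### S.5. Proof of Theorem 3

Write $u(\mathbf b)=y-\mathbf x^T\mathbf b$. The lasso $\hat{\mathbf b}$ minimizes $\frac12\|Zu(\mathbf b)\|^2+\mu\sum_jd_j|b_j|$. Its optimality conditions show that its residual $\mathbf r$ is nonzero and that $\max_j|\mathbf X_j^T\mathbf r|\le\mu$. They also show that $\hat{\mathbf b}$ minimizes

$$\|Zu(\mathbf b)\|+\alpha\sum_jd_j|b_j|,\qquad\alpha=\mu/\|\mathbf r\| .$$

Lemma 1(b) gives $\alpha\ge(1-o(1))\kappa$, uniformly in $\mu$. Comparison with $\mathbf b=0$ yields $\kappa\|\hat{\mathbf b}\|_1\le2$ and $\|\mathbf r\|\le2$. Hence $\|\hat{\mathbf b}\|\le C$ by Lemma 1(c).

Let $\hat{\mathbf b}_S$ be the restriction of $\hat{\mathbf b}$ to $S$. Since $\max_{j\notin S}|\beta_j|=o(\kappa)$,

$$R(\hat{\mathbf b})\ge R(\hat{\mathbf b}_S)-2\max_{j\notin S}|\beta_j|\,\|\hat{\mathbf b}\|_1=R(\hat{\mathbf b}_S)-o(1).\tag{S.20}$$

For vectors supported on $S$, put $\Psi(\mathbf b)=\sqrt{R(\mathbf b)}+\alpha\sum_jd_j|b_j|$, and let $\mathbf b^\circ$ be the minimizer. Apply Lemma 1 with $H_0=\mathbb Ry+H_S$. Part (c) and (S.20) give the first inequality below, and optimality with part (a) gives the second:

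$$\Psi(\hat{\mathbf b}_S)-o(1)\le\|\mathbf r\|+\alpha\sum_jd_j|\hat b_j|\le\Psi(\mathbf b^\circ)+o(1).$$

The function $\sqrt{R(\mathbf b)}=(\sigma^2+\|\mathbf b-\boldsymbol\beta\|^2)^{1/2}$ has Hessian at least $\sigma^2R(\mathbf b)^{-3/2}I$. So $\Psi$ is uniformly strongly convex on bounded sets, and $\hat{\mathbf b}_S=\mathbf b^\circ+o(1)$.

Put $R^\circ=R(\mathbf b^\circ)$. The optimality conditions say that $b_j^\circ$ is $\beta_j$ soft-thresholded at $\alpha d_j\sqrt{R^\circ}$, for $j\in S$. Therefore

$$R^\circ\ge(1-o(1))\Big(\sigma^2+\sum_j\min(\beta_j^2,\kappa^2R^\circ)\Big).$$

The function $R^{-1}\sum_j\min(\beta_j^2,\kappa^2R)$ is nonincreasing. If $R^\circ<R_n^L$, comparison with (4.1) gives $\sigma^2(1/R^\circ-1/R_n^L)\le o(1)$. Since $R_n^L\le1$, we obtain $R^\circ\ge R_n^L-o(1)$. With (S.20), this proves the first assertion.

By (2.1), the profile for $\nu=1$ is at most the profile for any $\nu$. Each is at most $\sigma^2+\sum_j\min(\beta_j^2,\kappa^2\lambda^2)$, which is less than $\lambda^2$ when $\lambda^2>R_n^L$. The definition of $\lambda_*$ now gives both inequalities. Equality $R_*(\nu)=R^L$ would imply $E(\sqrt{R^L})=R^L$, which proves the last assertion. $\square$
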